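# Reduction of Permutation Symmetries to Nested Sets: Application to Optimal Approximation in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that one byte of fixed information per coordinate reduces any permutation symmetry to the symmetry of nested sets. More precisely, every finite permutation group $G$ has a coloring with 256 colors whose stabilizer lies between an iterated direct and wreath product of alternating groups and the same product of symmetric groups. As an application, we determine the best uniform error with which ReLU networks with $W$ parameters approximate $G$-invariant or $G$-equivariant $\alpha$-Hölder maps, for $0<\alpha\le1$. The error is given by an explicit recursion, up to a factor independent of the group, the dimension, $\alpha$ and $W$. It is attained by exactly equivariant networks that sort their input recursively. Finally, we characterize the sequences of groups that remove the curse of dimensionality. For transitive groups of degree $n$, the condition is $|G|^{1/n}\to\infty$.

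## 1 Introduction

Many learning tasks are symmetric under a group $G$ that permutes the $n$ input coordinates: translations for images, relabelings for graphs, reorderings for sets. One reason to build such a symmetry into a model is the hope that a symmetric target needs far fewer parameters than a general one. This paper determines how many it needs.

Sannai, Takai and Cordonnier (2024) approach this question in two steps. They reduce equivariant maps to maps that are invariant under stabilizer subgroups, and they approximate invariant maps by sorting the input before applying an ordinary network. Two things remain open. First, their rate $O(\varepsilon^{-n/\alpha}\log(1/\varepsilon))$ is the same for all finite groups, as is the sharp exponent found since (Siegel et al., 2026). The effect of the group is hidden in constants that depend on $n$. Second, their map sorts the coordinates within each orbit of $G$. It therefore preserves the $G$-orbit of every input only when $G$ is the full product of the symmetric groups on its orbits. (Their rate does hold for all $G$, by group averaging.)

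We show that both steps work for every group, provided that one takes the stabilizer of a *coloring* and sorts *recursively*. Consider data built by forming records and unordered collections, such as a set of sets of vectors. We call the corresponding symmetry groups *nested*. Theorem 1 says that, for every permutation group, some coloring of the coordinates with 256 colors has a nested stabilizer. Neither transitivity nor any condition on composition factors is assumed.

A fixed coloring can be stored in the leading digits of the input, at the price of a constant factor in resolution. Hence $G$ has the same approximation theory as a nested group. Theorem 2 makes this precise: the optimal error with $W$ parameters is, up to an absolute factor,
$$
m^{-\alpha},\qquad\text{where } m \text{ is the least integer with } Z_{\mathcal L}(m)\ge W^2 .
$$
Here $Z_{\mathcal L}$ is an iterated product of binomial coefficients determined by the nested group. Theorem 3 then identifies the symmetries for which subexponentially many parameters suffice.

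### 1.1 Contributions

- We prove a structure theorem for all finite permutation groups: 256 colors always leave a nested stabilizer.
- We find the optimal error of invariant and equivariant ReLU networks for every permutation group, dimension and budget, with absolute constants.
- We give a necessary and sufficient condition for a symmetry to remove the curse of dimensionality.

### 1.2 Related work

**Approximation under symmetry.** Without symmetry, deep ReLU networks need on the order of $\varepsilon^{-n/(2\alpha)}$ parameters for fixed $n$ (Yarotsky, 2018). Rates under symmetry were given by Sannai et al. (2021, 2024). Siegel et al. (2026) obtain the optimal exponent for Deep Sets, Transformers, frames and bi-Lipschitz models, and they note that rates which ignore constants may be too coarse to reveal the effect of equivariance. Networks for sets and hierarchies of sets are due to Zaheer et al. (2017) and Wang et al. (2020). Continuous canonicalization is impossible for many groups (Dym et al., 2024), so our networks sort only grid points and then interpolate.

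**Breaking symmetry by colorings.** Boundedly many colors give a *trivial* stabilizer for solvable groups and for primitive groups other than the alternating and symmetric ones (Gluck, 1983; Cameron et al., 1984; Seress, 1996). Babai (2022) and Sabatini (2024) study nontrivial stabilizers of colorings. In particular, Sabatini shows that two colors suffice to bound the nonalternating composition factors. The work closest to our proof is Duyan, Halasi and Maróti (2018), who show that $48|G|^{1/n}$ colors give a trivial stabilizer when $G$ is transitive. We borrow their induction over a minimal normal subgroup and their encoding of colors by patterns. Our task is to keep the number of colors fixed, and so we must identify and lift the alternating groups that survive.

**Symmetry and complexity.** Babai, Beals and Takácsi-Nagy (1992) show that $G$-invariant Boolean functions have circuits of size polynomial in the number of orbits of $G$ on $\{0,1\}^n$. Babai and Pyber (1994) show that this number is exponential unless $G$ has a large alternating composition factor. Such a factor is not sufficient, as the symmetry of graphs shows.

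## 2 Preliminaries

Let $X$ be a set of size $n\ge1$, let $H\le\mathrm{Sym}(X)$, and write $[m]=\{1,\dots,m\}$. For $B\subseteq X$, the setwise and pointwise stabilizers are $H_B$ and $H_{(B)}$, and $H^B$ is the group that $H_B$ induces on $B$. A *block* is a nonempty set whose images under $H$ are pairwise equal or disjoint. The stabilizer of a coloring $c$ is $H_c$, and $c$ is *rigid* if $H_c=1$. Implied constants are absolute unless stated otherwise.

We use the following result, which rests on the classification of finite simple groups.

**Fact 1** (Duyan et al., 2018, Theorem 2.8). *Suppose that $P\le\mathrm{Sym}(B)$ has a transitive normal subgroup that is a direct product of isomorphic simple groups. Then $P$ has a rigid coloring with at most 12 colors, or $P\ge\mathrm{Alt}(B)$.*

**Definition 1.** A *bag* is a set $\Lambda$ of at least 10 pairwise disjoint nonempty subsets of $X$, called its *items*. Its *support* is their union, and it *meets* a set if its support does. A *hierarchy* $\mathcal L$ is a set of bags such that, for any two of them, either the supports are disjoint or one support lies in an item of the other. The *objects* of $\mathcal L$ are $X$ and all the items. The *owner* of a point, or of a bag, is the smallest object containing the point, or the support.

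**Definition 2.** Identify the items of a bag $\Lambda$ with one common set. The permutations of $X$ that permute the items evenly, respect these identifications and fix all other points form a *standard group* of $\Lambda$. A group $H$ is *nested along* $\mathcal L$ if it permutes the bags of $\mathcal L$ and:

- (N1) the stabilizer of each object fixes every point and stabilizes every bag that this object owns;
- (N2) $H$ contains a standard group of every bag.

**Example 1.** The trivial group is nested along the empty hierarchy. For $k\ge10$, the group $S_k$ acting on $k$ vectors is nested along a single bag. For $a,b\ge10$, the group $S_a\wr S_b$ is nested along a hierarchy with two levels.

Suppose that $H$ permutes the bags of $\mathcal L$ and satisfies (N2). We choose *coordinates*, working downward from $X$. For each bag $\Lambda$ owned by the current object, choose a standard group in $H$, a numbering of the items, and one item $U_\Lambda$. Make the choices inside $U_\Lambda$, and copy them to the other items by the identifications. This is legitimate because the identifications are restrictions of elements of $H$. For each object $U$, define two groups supported on $U$:
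$$
A(U)=\prod_{\Lambda}A(U_\Lambda)\wr\mathrm{Alt}(\Lambda),\qquad S(U)=\prod_{\Lambda}S(U_\Lambda)\wr\mathrm{Sym}(\Lambda),
$$
where $\Lambda$ runs over the bags owned by $U$. They have the same orbits on $U$. Put $A=A(X)$ and $S=S(X)$.

**Lemma 1.** *We have $A\le H$, and every group between $A$ and $S$ is nested along $\mathcal L$. If $H$ is nested along $\mathcal L$, then $H\le S$.*

*Proof.* The group $A$ is generated by the chosen standard groups, and $S$ satisfies (N1). This gives the first two claims. For the last, we show $H^U\le S(U)$ by induction on $|U|$. An element $h\in H_U$ fixes the points and bags owned by $U$. Let $V$ be an item of such a bag $\Lambda$. Choose $a,a'$ in its standard group with $aU_\Lambda=V$ and $a'hV=U_\Lambda$. By induction, $a'ha$ induces an element of $S(U_\Lambda)$. So $h$ acts on the support of $\Lambda$ as an element of $S(U_\Lambda)\wr\mathrm{Sym}(\Lambda)$. ∎

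## 3 Reduction to nested sets

### 3.1 Warm up example with matrices

Let $S_k\times S_\ell$ permute the rows and columns of a $k\times\ell$ matrix, with $k\ge\ell+10$. Rows and columns cross, so they cannot both be items of a hierarchy. For each $i\le\ell$, color the first $i$ entries of row $i$ black, and color everything else white. The stabilizer fixes all columns and the first $\ell$ rows, and it permutes the other rows freely. Thus two colors leave a nested group.

A general group stacks arbitrarily many layers, with links between orbits and with extensions that need not split. We cannot spend new colors on each layer. Instead we collapse one layer, color the quotient, and encode each color by a pattern on a fiber. Two lemmas allow us to lift the nested structure.

### 3.2 Two lemmas

The first lemma is a version for items of the classical commutator construction of 3-cycles. We write $[g,h]=ghg^{-1}h^{-1}$.

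**Lemma 2.** *Let $\Lambda$ be a bag with $k$ items, on which its stabilizer $H_\Lambda$ induces at least $\mathrm{Alt}(\Lambda)$. Suppose that an element of $H$ permutes $p$ items cyclically and fixes all points outside them, where $3\le p\le k/2$. Then $H$ contains a standard group of $\Lambda$.*

*Proof.* Conjugation gives such an element for every set of $p$ items. Let $g,h$ be two of them whose sets share exactly one item $U$. Then $[g,h]$ maps $u\mapsto gu\mapsto hu\mapsto u$ for $u\in U$, and it fixes all other points. So we may assume that $p=3$ and that the elements have order 3.

Fix one such $g$, with items $U_1$, $U_2=gU_1$ and $U_3=g^2U_1$. For each further item $U_a$, choose such an element $h_a$ that maps $U_1$ to $U_a$ and fixes $U_2\cup U_3$ pointwise. Identify $U_1$ with $U_2,U_3,U_a$ by $g,g^2,h_a$. Then $g$ and the $[g,h_a]$ respect these identifications. They induce the 3-cycles $(1\,2\,a)$ for $3\le a\le k$, which generate $\mathrm{Alt}(\Lambda)$. ∎

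The second lemma uses a few labels to remove short bags and to create fixed points.

**Lemma 3.** *Let $H$ be nested along $\mathcal L$, let $O$ be a nonempty $H$-invariant set, and let $t\ge10$ be an integer. There is a labeling $\lambda:O\to[2t]$ whose stabilizer $H'$ is nested along a hierarchy $\mathcal L'$ with the following properties.*

*(a) Every bag of $\mathcal L'$ that meets $O$ has at least $t$ items. The other bags of $\mathcal L'$ belong to $\mathcal L$.*

*(b) If $U$ is an object of $\mathcal L$ and $\Omega\subseteq O$ is $H_U$-invariant, then $H'_U$ fixes at least $\min(|\Omega|,t-1)$ points of $\Omega$.*

*(c) If $\Sigma\subseteq O$ is a block of $H$, then $H'_\Sigma$ fixes at least $\min(|\Sigma|,t-1)$ points of $\Sigma$.*

*Proof.* Choose coordinates, so that $A\le H\le S$ and $O$ is $S$-invariant. In each bag meeting $O$, *pin* the first $t$ items if there are at least $2t$ items, and pin all items otherwise. Form $\mathcal L'$ by removing the pinned items from their bags and discarding empty bags. With the inherited coordinates, $\mathcal L'$ has groups $A'\le A$ and $S'\le S$, and $S'$ preserves the number of every pinned item. By Lemma 1, $H'=H\cap S'$ is nested along $\mathcal L'$. Property (a) is clear.

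To obtain $\lambda$, we construct, for each object $U$ meeting $O$, labelings of $U\cap O$ indexed by $j\in[2t]$. They will be pairwise inequivalent under $S(U)$, and each will have stabilizer $S(U)\cap S'$. The $j$th labeling gives label $j$ to the points of $O$ owned by $U$. In a bag owned by $U$ and meeting $O$, let each pinned item be one class, and let the unpinned items, if any, be one more class. There are fewer than $2t$ classes. Give each item of the $i$th class its labeling with index $j+i$ modulo $2t$. Different classes receive inequivalent labelings, which gives the required stabilizer. Different $j$ use different cyclic intervals of indices, which gives inequivalence. Let $\lambda$ be any of the labelings for $U=X$.

For (b), it suffices to treat a single orbit $\Omega=H_Uy$. Let $V_1\supset\dots\supset V_r$ be the items that contain $y$ and do not contain $U$. The group $H_U$ stabilizes all objects containing $U$. If $r=0$, it therefore fixes $y$ by (N1). Otherwise, since $A\le H\le S$, the orbit consists exactly of the points obtained from $y$ by changing the numbers of $V_1,\dots,V_r$. The only restriction is that $V_1$ cannot take the number of an item of its bag that contains $U$. Thus $\Omega$ is a product of $r$ sets of numbers. In each factor, either all numbers or at least $t-1$ of them are pinned. A point all of whose numbers are pinned is fixed by $H'_U$. This proves (b).

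For (c), let $U$ be the smallest object containing $\Sigma$. Then $H_\Sigma\le H_U$, so by (b) it suffices to show that $H_U$ stabilizes $\Sigma$. This is clear if $U$ owns a point of $\Sigma$. Otherwise there are $y,y'\in\Sigma$ lying in different items $V,V'$ of bags owned by $U$. Let $\Lambda$ be the bag of $V$. Every element of $H$ that fixes $y$ or $y'$ stabilizes $\Sigma$. Such elements generate $A(V)$ and the standard group of $\Lambda$. Hence $\Sigma$ contains $A(U)y=S(U)y\supseteq H_Uy$. As $\Sigma$ is a block, $H_U$ stabilizes it. ∎

### 3.3 The reduction theorem

**Theorem 1.** *For every $G\le\mathrm{Sym}(X)$ there is a coloring $c:X\to[256]$ whose stabilizer $G_c$ is nested along some hierarchy.*

*Proof.* We use induction on $|X|$. The case $G=1$ is trivial. Otherwise let $N$ be a minimal normal subgroup of $G$. Its orbits are blocks of $G$, and on each of them it induces a direct product of isomorphic simple groups. By Fact 1, one of the following holds.

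- **Case I.** Some $N$-orbit $B_0$ has size $b\ge2$, and $G^{B_0}$ has a rigid coloring with $d$ colors, where $d\le\min(b,12)$ or $d=b\le64$.
- **Case II.** Every $N$-orbit $B$ with more than one point has $|B|\ge65$ and $N^B=\mathrm{Alt}(B)$.

The *fibers* are the $G$-images of $B_0$ in Case I, and all $N$-orbits with more than one point in Case II. In Case II they also have a common size $b$, because the simple factors of $N$ are isomorphic.

Let $O$ be the union of the fibers. Collapse each fiber to a point, obtaining sets $\bar O\subseteq\bar X$ on which $G$ acts. By induction, there is a coloring $\bar c:\bar X\to[256]$ whose stabilizer $\bar H$ in the induced group is nested along a hierarchy $\mathcal L$. Apply Lemma 3 to $\bar H$ and $\bar O$, with $t=5b$ in Case I and $t=b+1$ in Case II. This gives $\lambda$, $\mathcal L'$ and $\bar H'$.

Let $H$ and $H'$ be the full preimages of $\bar H$ and $\bar H'$ in $G$. Taking preimages of items, we also regard $\mathcal L$ and $\mathcal L'$ as hierarchies on $X$. All points of a fiber have the same owner, so (N1) gives:

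$(\ast)$ In a group nested along a subset of $\mathcal L'$, an element that stabilizes a fiber fixes it pointwise.

**Case I, step 1: lifting the bags.** Let $\Lambda\in\mathcal L'$ be a bag that does not meet $O$. Say that $\Lambda$ is *tied* to a fiber $B$ if $H_\Lambda\cap H_{(B)}$ stabilizes every item of $\Lambda$. Remove from $\mathcal L'$ all bags that are tied to some fiber. The resulting hierarchy $\mathcal L''$ is $H'$-invariant. We claim that $H'$ contains a standard group of every $\Lambda\in\mathcal L''$. Let $\bar A_\Lambda\le\bar H'$ be a standard group of $\Lambda$ on $\bar X$.

Suppose first that $\Lambda$ meets $O$, so it has at least $5b$ items. Take a prime $p$ with $b<p\le2b$. A suitable power of a preimage of a $p$-cycle in $\bar A_\Lambda$ has $p$-power order and still induces a $p$-cycle. Since $p>b$, it acts trivially on every fiber that it stabilizes. So it fixes all points outside $p$ items, and Lemma 2 applies.

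Suppose next that $\Lambda$ does not meet $O$. We use the familiar double commutator argument. Let $D\le H'$ be the full preimage of $\bar A_\Lambda$. It stabilizes every fiber. Fix a fiber $B$, and put $E=H_\Lambda\cap H_{(B)}$. This group is normalized by $D$, and it acts nontrivially on $\Lambda$ because $\Lambda$ is not tied to $B$. Hence it induces at least $\mathrm{Alt}(\Lambda)$.

Choose $e\in E$ sending five items to five other items. Choose $d_1,d_2\in D$ whose images in $\bar A_\Lambda$ move only the first five items and do not commute. Then $[[d_1,e],d_2]$ lies in $E$, and it acts on $\bar X$ as $[d_1,d_2]$. So it lies in $D_{(B)}$ and has nontrivial image. By simplicity, the normal subgroup $D_{(B)}$ of $D$ maps onto $\bar A_\Lambda$.

If two normal subgroups map onto a perfect group, so does their intersection, because it contains their commutator. Thus $D_{(O)}$ maps onto $\bar A_\Lambda$. It fixes $O$ pointwise, so it is a standard group. This proves the claim. By Lemma 1, $H'$ has a subgroup $A$ nested along $\mathcal L''$.

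**Case I, step 2: the coloring.** Replace each color of the rigid coloring of $B_0$ by its own palette of $\lfloor256/d\rfloor$ colors. This gives $\lfloor256/d\rfloor^b$ rigid colorings that are pairwise inequivalent under $G^{B_0}$. Their number is at least $128^2$ if $b=2$, at least $21^b$ if $d\le12$, and at least $4^b$ if $13\le b\le64$. In all cases it is at least $2560b=256\cdot2t$. Choose distinct such colorings $\chi_{i,j}$ for $(i,j)\in[256]\times[2t]$.

Outside $O$, let $c=\bar c$. In each $A$-orbit of fibers, choose one fiber $B$ and color it by a $G$-image of $\chi_{\bar c(B),\lambda(B)}$. Extend this coloring $A$-invariantly, which is possible by $(\ast)$. An element of $G_c$ preserves $\bar c$ and $\lambda$, because the $\chi_{i,j}$ are inequivalent. Therefore
$$A\le G_c\le H'.$$
By rigidity, an element of $G_c$ that stabilizes a fiber fixes it pointwise.

**Case I, step 3: the stabilizer.** The group $G_c$ permutes the bags of $\mathcal L''$ and satisfies (N2). Let $\Lambda$ be a tied bag. It belongs to $\mathcal L$, and $H_\Lambda=H_U$ for its owner $U$ in $\mathcal L$. The fibers to which $\Lambda$ is tied form a nonempty $H_U$-invariant set. By Lemma 3(b), one of them, say $B$, is stabilized by $H'_U$. So $(G_c)_\Lambda$ fixes $B$ pointwise, and hence it stabilizes every item of $\Lambda$.

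Now let $g\in G_c$ stabilize an object of $\mathcal L''$. By (N1) for $\bar H'$, it fixes the points of $\bar X$ and the bags that this object owns in $\mathcal L'$. It stabilizes every item of the tied bags among these, and we repeat the argument inside those items. Every fiber reached in this way is fixed pointwise. This proves (N1) for $\mathcal L''$.

**Case II, step 1: lifting the bags.** Write $N=T_1\times\dots\times T_q$ with $T_j\cong\mathrm{Alt}(b)$. Exactly one factor acts nontrivially on each fiber. Call the fibers moved by $T_j$ its *columns*. Say that two points moved by $T_j$ are in the same *row* if they have the same stabilizer in $T_j$. As $b>6$, all automorphisms of $\mathrm{Alt}(b)$ come from $\mathrm{Sym}(b)$, so each row meets each column in exactly one point.

Thus the support of $T_j$ is a *grid*, and $T_j$ is a standard group of the bag of its rows. The group $G$ permutes the grids transitively, respecting rows and columns. So all grids have the same number $\ell$ of columns, and the columns of one grid form a block of $\bar H$. Lemma 3(c) gives:

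$(\ast\ast)$ The stabilizer of a grid in $H'$ stabilizes at least $\min(\ell,b)$ of its columns.

Let $\Lambda\in\mathcal L'$. Lift a 3-cycle of a standard group of $\Lambda$ in $\bar H'$ to an element of $H'$ of 3-power order. On every grid that this element stabilizes, it permutes the rows evenly. Undo these row permutations by an element of $N\le H'$. The result fixes all points outside three items, so Lemma 2 applies. By Lemma 1, $H'$ has a subgroup $A$ nested along $\mathcal L'$.

By $(\ast\ast)$ and $(\ast)$, the stabilizer of a grid in $A$ fixes some column pointwise, so it stabilizes all rows. We can therefore number the rows of every grid by $[b]$ in an $A$-invariant way.

We shall attach to each column an $H'$-invariant *tag* that includes its values of $\bar c$ and $\lambda$. To each tag we assign a word in $[256]^b$, in such a way that different tags get words with different letter counts. Let $c$ write the word of each column into its numbered rows, and let $c=\bar c$ outside $O$. Then $G_c$ preserves tags, and again $A\le G_c\le H'$. It remains to choose the tags and the words.

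**Case II, step 2, when $\ell\ge b$.** By $(\ast\ast)$, we can give the ranks $1,\dots,b$ to $b$ columns of each grid in an $H'$-invariant way. Give rank 0 to the other columns. The tag consists of $\bar c$, $\lambda$ and the rank, so there are at most $512(b+1)^2$ tags. Use words in which the letter 1 occurs exactly once, at the position given by the rank if the rank is positive. There are enough letter counts, since
$$
\binom{b+253}{254}\ge\binom{b+253}{4}\ge512(b+1)^2 .
$$
An element of $G_c$ that stabilizes a column stabilizes its grid. It then stabilizes each column of positive rank in that grid, and hence each row. So it fixes the original column pointwise. It follows that $G_c$ is nested along $\mathcal L'$.

**Case II, step 2, when $\ell<b$.** The tag consists of $\bar c$ and $\lambda$, so there are at most $512(b+1)$ tags. Put $r=\lfloor b/10\rfloor\ge6$. Cut $[b]$ into $r-1$ intervals of length 10 and a last interval of length at least 10. Use words that are constant on each interval and equal to 1 on the last. There are enough letter counts, since
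$$
\binom{r+254}{r-1}\ge\binom{r+254}{4}\ge5120(r+1)\ge512(b+1).
$$
In each grid, put two rows in the same class if their colors agree in every column. Each class has at least 10 rows. Add these classes to $\mathcal L'$ as new bags.

By $(\ast\ast)$, all columns of a grid have the same stabilizer in $H'$. If an item of $\mathcal L'$ contained one of them but not another, a standard 3-cycle would move the first and fix the second. So each grid lies inside or outside each old item, and the enlarged family is a hierarchy.

The group $G_c$ permutes its bags. It contains standard groups of the old bags in $A$, and of the new bags in the groups $T_j$. An element of $G_c$ that stabilizes an old object stabilizes all columns owned by that object in $\mathcal L'$, and hence each new bag in their grids. An element that stabilizes a row stabilizes all columns of its grid, so it fixes that row pointwise. Together with (N1) for $\bar H'$, this proves (N1) for the enlarged hierarchy. ∎

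## 4 Orbit counts and some specific cases

### 4.1 The general formula

Let $Z_G(m)$ be the number of orbits of $G$ on the words $[m]^X$. Writing a word over $[ab]$ as a pair of words gives $Z_G(ab)\ge Z_G(a)Z_G(b)$. Since $Z_G(2)\ge n+1$,
$$
Z_G(2^sm)\ge(n+1)^sZ_G(m). \tag{1}
$$
Each $\mathrm{Sym}(X)$-orbit splits into at most $n!/|G|$ orbits of $G$, so
$$
\frac{m^n}{|G|}\le Z_G(m)\le\min\Big\{m^n,\ \frac{(m+n)^n}{|G|}\Big\}. \tag{2}
$$

From now on, fix a coloring $c$ and a hierarchy $\mathcal L$ given by Theorem 1, and coordinates with $A\le G_c\le S$. Let $k_\Lambda$ be the number of items of $\Lambda$, and let $d(U)$ be the number of points owned by $U$. The number of $S(U)$-orbits on $[m]^U$ satisfies
$$
Z_U(m)=m^{d(U)}\prod_{\Lambda\text{ owned by }U}\binom{Z_{U_\Lambda}(m)+k_\Lambda-1}{k_\Lambda}. \tag{3}
$$
Put $Z_{\mathcal L}=Z_X$. This is the orbit count of $S$, so it also satisfies (1).

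**Lemma 4 (recursive sorting).** *There is a map $\mathrm{Sort}:[m]^X\to\{0,\dots,Z_{\mathcal L}(2m)-1\}$ such that words with the same value lie in the same $G$-orbit. It is computed by a Boolean circuit of size $(2n\log_2 2m)^{O(1)}$.*

*Proof.* We encode the words on an object $U$ by nonnegative integers less than
$$
z_U=m^{d(U)}\prod_\Lambda2\binom{z_{U_\Lambda}+k_\Lambda-1}{k_\Lambda}.
$$
For each bag owned by $U$, sort the codes of its items as $a_1\le\dots\le a_k$. Record the sign of the sorting permutation and the rank $\sum_i\binom{a_i+i-1}{i}$ of the multiset. Combine these data, and the letters at the points owned by $U$, in mixed radix.

If two words have equal codes, then in each bag an even permutation matches the codes of their items. By induction, the words lie in the same $A(U)$-orbit, and $A\le G$.

Inequality (1) for $S_k$ gives $\binom{2z+k-1}{k}\ge(k+1)\binom{z+k-1}{k}$. Hence $2z_U\le Z_U(2m)$ by induction. All codes have $O(n\log 2m)$ bits, and the procedure takes polynomial time. ∎

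For an integer budget $W\ge1$, define the *resolutions*
$$
m_G(W)=\min\{m:Z_G(m)\ge W^2\},\qquad m_{\mathcal L}(W)=\min\{m:Z_{\mathcal L}(m)\ge W^2\}.
$$

**Corollary 1.** *For all $m$, we have $Z_{\mathcal L}(m)\le Z_G(256m)$ and $Z_G(m)\le Z_{\mathcal L}(2m)$. Hence $\frac12m_{\mathcal L}(W)\le m_G(W)\le256\,m_{\mathcal L}(W)$.*

*Proof.* The pairs $(c,x)$ and $(c,x')$ are $G$-equivalent only if $x$ and $x'$ are equivalent under $G_c\le S$. This gives the first inequality. Lemma 4 gives the second. ∎

### 4.2 Some specific cases

**Images and graphs.** If $|G|\le2^n$, then (2) gives $m_G(W)\asymp W^{2/n}$, as for the trivial group. This covers translations of a periodic grid, and $S_k$ acting on $k\times k$ adjacency matrices.

**Sets.** Let $S_k$ act on $k$ vectors of dimension $d$. Then $Z_G(m)=\binom{r+k}{r}$ with $r=m^d-1$, which lies between $(k/r)^r$ and $(k+1)^r$. For large $k$ and $W=k^a$ with $1\le a\le\sqrt k$, this gives $m_G(W)\asymp a^{1/d}$.

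**Large budgets.** If $W\ge n^{n/2}$, then $m_G(W)\ge n$, and (2) gives $m_G(W)\asymp(|G|W^2)^{1/n}$. In this range only the order of the group matters. Formula (3) covers all smaller budgets as well.

## 5 Application to the number of parameters

### 5.1 The optimal approximation error

A *network* is a directed acyclic graph in which each hidden node computes the ReLU of an affine function of its predecessors, and each output node computes an affine function. Its *size* is the number of nonzero weights and biases. The depth and the magnitude of the weights are unrestricted.

Let $K=[0,1]^X$ and $0<\alpha\le1$. Let $Y$ be a single point (the invariant case) or $Y=X$ (the equivariant case). Let $\mathcal F_G$ consist of the $G$-equivariant maps $F:K\to[-1,1]^Y$ with $\|F(x)-F(x')\|_\infty\le\|x-x'\|_\infty^\alpha$. Define
$$
E_G(W)=\sup_{F\in\mathcal F_G}\ \inf_{\widehat F}\ \sup_{x\in K}\|F(x)-\widehat F(x)\|_\infty ,
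$$
where $\widehat F$ ranges over the networks of size at most $W$ that compute an exactly $G$-equivariant map on $K$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $X$, every $G\le\mathrm{Sym}(X)$, both choices of $Y$, every $\alpha\in(0,1]$ and every $W\ge1$,*
$$
C^{-1}\,m_{\mathcal L}(W)^{-\alpha}\ \le\ E_G(W)\ \le\ C\,m_{\mathcal L}(W)^{-\alpha}.
$$
*The lower bound also holds when the networks are not required to be equivariant.*

*Proof.* **Upper bound.** We use a multiscale expansion in the spirit of Yarotsky (2018). For $j\ge0$, triangulate $K$ by the hyperplanes $x_i\in2^{-j}\mathbb Z$ and $x_i\pm x_l\in2^{1-j}\mathbb Z$, for $i\ne l$. Each triangulation refines the previous one and is invariant under all coordinate permutations.

For a table $\tau:\{0,\dots,2^j\}^X\times Y\to\mathbb Z$, let $I_j\tau:K\to\mathbb R^Y$ be affine on each simplex, with $(I_j\tau)(2^{-j}v)_y=\tau(v,y)$. If $\tau$ is $G$-invariant, then $I_j\tau$ is $G$-equivariant.

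Given $F\in\mathcal F_G$, put $F_{-1}=0$. Let $\tau_j(v,y)$ be the integer nearest to $2^{j\alpha}(F-F_{j-1})(2^{-j}v)_y$, rounding ties down, and put
$$F_j=F_{j-1}+2^{-j\alpha}I_j\tau_j .$$
By induction, $\tau_j$ is invariant and $F_j$ is equivariant. The map $F_j$ is affine on simplices of diameter $2^{-j}$, and it is within $\frac122^{-j\alpha}$ of $F$ at their vertices. Hence $\|F-F_j\|_\infty\le\frac322^{-j\alpha}$, and all tables take values in $\{-3,\dots,3\}$.

Lemma 5 in Appendix A uses recursive sorting to compute $I_j\tau_j$ exactly with size
$$
O\Big(n^2\sqrt{Z_{\mathcal L}(2^{j+3})}\Big)+(2n(j+1))^{O(1)} .
$$
By (1), the square roots grow geometrically in $j$ and are at least $2^{j/2}$. So $F_J$ has size at most $(2n)^{O(1)}\sqrt{Z_{\mathcal L}(2^{J+3})}$. By (1) again, this is at most $\sqrt{Z_{\mathcal L}(2^{J+s})}$ for an absolute integer $s$.

Let $m=m_{\mathcal L}(W)$. If $m\le2^s$, the zero network suffices. Otherwise take the largest $J$ with $2^{J+s}<m$. Then $F_J$ has size less than $W$ and error at most $3\cdot2^sm^{-\alpha}$.

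**Lower bound.** It suffices to consider scalar invariant functions, since they can be copied to all outputs. Let $M\ge2$. The uniform grid in $K$ with $M$ points per axis has $Z_G(M)\ge n$ orbits. Assign a value $f(v)=\pm\frac12M^{-\alpha}$ to each orbit. The function $\min_v\big(f(v)+\|x-v\|_\infty^\alpha\big)$, clipped to $[-1,1]$, is invariant, satisfies the Hölder condition, and extends $f$.

So if $E_G(W)<\frac12M^{-\alpha}$, networks of size at most $W$ realize all sign patterns on $Z_G(M)$ points. Lemma 6(a) in Appendix B then gives $Z_G(M)=O(W^2)$. By (1), this is false for $M=2^{s'}m_G(W)$ with a large absolute $s'$. Corollary 1 completes the proof. ∎

**Remark 1.** Sannai et al. (2024, Theorem 3) bound the cost of an equivariant map between the maximum and the sum of the costs of its stabilizer-invariant components. Marking a point $y$ shows that $Z_G(m)\le Z_{G_y}(m)\le Z_G(2m)$. Hence the worst-case errors for $G$-equivariant maps, $G$-invariant maps and $G_y$-invariant maps agree up to an absolute factor, whatever the number of orbits.

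### 5.2 Shared weights

Equivariant models are often measured by their free parameters. In a *shared network*, $G$ permutes the nodes, extends its actions on the inputs and outputs, and preserves weights and biases. Its *free parameters* are the orbits of nonzero weights and biases. This includes networks whose hidden layers are tensor powers or induced permutation representations.

**Proposition 1.** *For $W\le2^{2^n}$, Theorem 2 also holds for shared networks with at most $W$ free parameters.*

*Proof.* Let $\widehat F$ be an equivariant network of size at most $W$. The average $|G|^{-1}\sum_gg^{-1}\widehat F(gx)$ is a shared network with at most $W$ free parameters, and it computes the same map on $K$. This gives the upper bound.

For the lower bound, put $m=m_G(W)$. By Lemma 6(b), we need $M=O(m)$ such that $Z_G(M)$ exceeds a given constant multiple of $W^2(n^4+\log_2W)$. If $m<n$, then $W^2\le m^n$, so $\log_2W\le n^2$ and (1) suffices. If $m\ge n$, then (2) gives $Z_G(4m)\ge2^nW^2$. Since $\log_2W\le2^n$, (1) again suffices. ∎

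### 5.3 The curse of dimensionality

Fix $\alpha$, and let $W_G(\varepsilon)$ be the least $W$ with $E_G(W)\le\varepsilon$. A sequence of permutation groups with degrees $n\to\infty$ *removes the curse* if $W_G(\varepsilon)=e^{o(n)}$ for every fixed $\varepsilon>0$.

**Theorem 3.** *A sequence fails to remove the curse if and only if there are constants $\delta,R>0$ such that, along a subsequence, $G$ has an invariant set $O$ with $|O|\ge\delta n$ and $|G^O|\le R^n$. In particular, a sequence of transitive groups removes the curse if and only if $|G|^{1/n}\to\infty$.*

*Proof.* By Theorem 2 and Corollary 1, removing the curse means that $\ln Z_G(m)=o(n)$ for every fixed $m$, or equivalently that the same holds for $Z_{\mathcal L}$. If the sets $O$ exist, then $Z_G(m)\ge m^{\delta n}/R^n$, which is exponential for large $m$.

Suppose that they do not exist. Let $s_\Lambda$ be the size of an item of $\Lambda$, and put
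$$
\kappa(y)=\sum_{\Lambda:\ y\in\operatorname{supp}\Lambda}\frac{\ln k_\Lambda}{s_\Lambda}.
$$

We first show that $P=\{y:\kappa(y)\le a\}$ has size $o(n)$ for every fixed $a$. Suppose instead that $|P|\ge2\delta n$ along a subsequence. The set $P$ is $S$-invariant, and
$$
\ln|S^P|\le\sum_{\Lambda\text{ meets }P}k_\Lambda\ln k_\Lambda\le an .
$$
For the last inequality, spread each term evenly over the support of its bag. The bags that contain a given point and meet $P$ all contain a common point of $P$, so each point receives at most $a$.

As $[G:G_c]\le256^n$, the elements of $G$ have at most $(256e^a)^n$ different restrictions to $P$. The same holds for every image of $P$. Let $O$ be the union of the $G$-orbits in which $P$ has density at least $\delta$. Then $|O|\ge\delta n$, and a uniformly random image of $P$ contains each point of $O$ with probability at least $\delta$.

We apply Shearer's inequality (Chung et al., 1986): if a random set contains each coordinate with probability at least $\delta$, then the expected entropy of a random vector restricted to that set is at least $\delta$ times its full entropy. For the vector $(gy)_{y\in O}$ with $g$ uniform in $G$, it gives $\delta\ln|G^O|\le(a+\ln256)n$. This contradicts our assumption.

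Now fix $m$ and $\eta>0$. We bound $\ln Z_U(m)$ by a sum of charges $\phi(y)$ over $y\in U$. Each point starts with charge $\ln m$ at its owner. Consider a bag with $k$ items of size $s$, and let $z\le m^s$ be the orbit count of one item. Then
$$
\ln\binom{z+k-1}{k}\le\min\big\{k\ln z,\ \ k(\ln z-\ln k)_++2k,\ \ m^s\ln(k+1)\big\}.
$$
Choose $k_0$ such that $m^{1/\eta}\ln(k+1)\le\eta k$ for all $k\ge k_0$. By (3), the following updates are valid when we pass upward through the bag.

- If $s>1/\eta$, replace $\phi$ by $(\phi-s^{-1}\ln k)_++2/s$.
- If $s\le1/\eta$ and $k\ge k_0$, replace $\phi$ by $\eta$.
- Otherwise, keep $\phi$.

Item sizes grow by a factor of at least 10 along a chain of bags. So the added terms $2/s$ total at most $3\eta$, and the bags of the third kind contribute at most $2\ln k_0$ to $\kappa(y)$. Thus every final charge is at most $\ln m+4\eta$. It is at most $4\eta$ if $\kappa(y)\ge2\ln k_0+\ln m$, which holds for all but $o(n)$ points. Hence $\ln Z_{\mathcal L}(m)\le4\eta n+o(n)$, and $\eta$ was arbitrary. ∎

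## 6 Conclusion

Up to one byte per coordinate, every permutation symmetry is a symmetry of nested sets. Consequently, recursive sorting captures the whole benefit of any permutation group for the uniform approximation of Hölder maps, up to an absolute factor in the error. We have not optimized the number 256, and we do not give an algorithm for finding the coloring. We also leave open smoothness $\alpha>1$ and averaged input metrics, for which our method would need a coloring that tolerates a small fraction of errors.

## Appendix A. Exact computation of the interpolants

**Lemma 5.** *If $\tau:\{0,\dots,2^j\}^X\times Y\to\{-3,\dots,3\}$ is $G$-invariant, then $I_j\tau$ is computed on $K$ by a network of size $O\big(n^2\sqrt{Z}\big)+(2n(j+1))^{O(1)}$, where $Z=Z_{\mathcal L}(2^{j+3})$.*

*Proof.* Fix an output $y\in Y$.

*Reading the table.* Regard $(v,y)$ as a word over $\{0,\dots,2^j\}\times\{0,1\}$, where the second component marks $y$ if $Y=X$. By Lemma 4, $\tau(v,y)$ depends only on the code of this word, which is less than $Z$. ReLU gates simulate Boolean gates exactly on binary inputs. So the binary digits of the code are computed from those of $v$ with size $(2n(j+1))^{O(1)}$.

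We now use bit extraction (Bartlett et al., 1998). Split $\tau+3$ into three binary tables, and let $(\beta_i)$ be one of them, indexed by codes and padded with zeros. Take a power of two $R$ with $\sqrt Z\le R<2\sqrt Z$, and write the code as $aR+b$ with $0\le a,b<R$. A piecewise linear function of $a$ with $R$ knots returns
$$\theta=\sum_{l<R}\beta_{aR+l}\,2^{-l-1}.$$
The leading digit of $\theta$ is $d=(2^R(\theta-\frac12)+1)_+-(2^R(\theta-\frac12))_+$. Replacing $\theta$ by $2\theta-d$ and repeating gives all digits $d_0,\dots,d_{R-1}$. The required entry is $\sum_l(d_l-|b-l|)_+$. These steps have size $O(R)$. We obtain a network $\Phi$ that maps the digits of $v$ to $\tau(v,y)$.

*Locating the simplex.* Put $z=2^jx$, and let $u_i$ be the distance from $z_i$ to $2\mathbb Z$. Let $e_i$ and $o_i$ be the even and odd endpoints of an integer unit interval in $[0,2^j]$ containing $z_i$. Sort the $u_i$ as $s_1\ge\dots\ge s_n$, and put $s_0=1$ and $s_{n+1}=0$. For $0\le r\le n$, let $w_r=s_r-s_{r+1}$. Define $v^r_i=o_i$ if $u_i>s_{r+1}$, and $v^r_i=e_i$ otherwise. Inside a unit cube, the simplices are given by the orderings of the $u_i$. Hence
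$$
(I_j\tau)(x)_y=\sum_{r=0}^nw_r\,\tau(v^r,y).
$$

The digits of $v^r$ are discontinuous in $x$, but their products with $w_r$ can be computed exactly. Put $a_{ri}=\min\{w_r,(u_i-s_{r+1})_+\}$. This equals $w_r$ if $v^r_i=o_i$ and 0 otherwise, so it is $w_r$ times the last digit of $v^r_i$. Note that $a_{ri}\le u_i$ and $w_r-a_{ri}\le1-u_i$.

For $1\le l\le j$, let $\psi_l(\zeta)$ be the distance from $\zeta$ to $[0,2^l]+2^{l+1}\mathbb Z$. Let $o$ be odd, with $|\zeta-o|\le1$. If the digit of $o$ with weight $2^l$ is 0, then $\psi_l(\zeta)=0$. If it is 1, then $\psi_l(\zeta)\ge1-|\zeta-o|$. The integers $e_i$ and $e_i+1$ have the same digit of weight $2^l$. Therefore
$$
w_r\cdot\mathrm{digit}_l(v^r_i)=\min\{a_{ri},\psi_l(z_i)\}+\min\{w_r-a_{ri},\psi_l(z_i+1)\}.
$$
The functions $u_i$ and $\psi_l$ are triangular waves or their positive parts. On the relevant interval they have size $O(j+1)$, by composing tent maps (Telgarsky, 2016). Sorting has size $O(n^2)$.

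*Assembling.* Replace every bias $\beta$ of $\Phi$ by $\beta w$, where $w$ is a new input. By positive homogeneity, the new network maps $(w\xi,w)$ to $w\Phi(\xi)$ for all $w\ge0$. One copy for each $r$ thus computes $w_r\tau(v^r,y)$. Summing over $r$, for each of the at most $n$ outputs, gives the stated size. ∎

## Appendix B. Counting sign patterns

We use Warren's bound in the form given by Goldberg and Jerrum (1995): $q\ge W$ real polynomials of degree at most $D$ in $W$ variables have at most $(8eDq/W)^W$ sign patterns in $\{-,0,+\}^q$. The following argument is the standard one, with the dependence on $n$ made explicit.

**Lemma 6.** *Suppose that one output of the networks in a family realizes all $2^N$ strict sign patterns on $N\ge n$ points of $\mathbb R^X$.*

*(a) If the networks have size at most $W$, then $N=O(W^2)$.*

*(b) If they are shared networks with at most $W$ free parameters, then $N=O(W^2(n^4+\log W))$.*

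*Proof.* We may assume $N\ge W$. Repeatedly delete hidden nodes that have no nonzero outgoing weight.

(a) Keep only the output in question. At most $W$ hidden nodes remain, and there are at most $(n+W+2)^{2W}$ choices for the positions of the parameters. Fix one choice. For each point and each of the at most $2^W$ activation patterns, the preactivations and the output are polynomials of degree at most $W+1$ in the parameters. The signs of these at most $N(W+1)2^W$ polynomials determine all output signs. Warren's bound gives $N=O(W^2+W\log N)$, and hence $N=O(W^2)$.

(b) At most $W$ orbits of hidden nodes remain, and each is a coset space of $G$. Every subgroup of $G$ is generated by at most $\log_2n!$ elements, so there are at most $2^{n^4}$ subgroups. An orbit of parameters is specified by one of its members. Thus there are $2^{O(Wn^4+W\log W)}$ architectures.

Fix one architecture, and process the orbits of nodes in order of depth. Given the activation patterns of the earlier orbits at all $N$ points, the preactivations in the next orbit are at most $Nn!$ polynomials of degree at most $W+1$. Applying Warren's bound at most $W+1$ times gives $N=O(W^2(n^4+\log W+\log N))$, which implies the claim. ∎
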